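\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{A Short Regret Proof for Competing Bandits\\ in Time Varying Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online learning in two-sided matching markets where the players' unknown preferences change $L_T$ times in $T$ rounds. The main theorem of Muthirayan, Maheshwari, Khargonekar and Sastry states that restarted UCB rankings give each player a pessimal regret of $\tO(L_T^{1/2}T^{1/2}(1+1/\Delta^2))$, where $\Delta$ is the minimum preference gap. We give a short, self-contained proof. It consists of a pigeonhole count, valid on every sample path, and the expectation of one random variable. It uses no blocking triplets, no covers, no tail inequality and no earlier bandit result. We also determine exactly which exploration constants make the theorem true. The printed constant $3/2$ works for noise of variance proxy at most $3/4$. For unit-variance Gaussian noise it fails, and must be raised to at least $2$. Finally, the proof extends to players who restart at different times.
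\end{abstract}

\section{INTRODUCTION}

A matching market pairs participants from two sides, each of which ranks the other. The usual aim is stability: no two participants should prefer each other to their assigned partners \citep{gs}. When participants must learn their preferences from noisy outcomes, one participant's ranking errors can displace everyone else.

\citet{lmj} modeled this as a competing bandits problem. Players rank arms by upper confidence bounds (UCBs), and a platform computes a stable matching for these rankings. \citet{mmks} let the preferences vary in time and proposed to restart this procedure periodically. Their analysis has three layers. It reduces the regret to counts of unstable matchings, covers these matchings by blocking triplets as in \citet{lmj}, and bounds each triplet by the single-agent UCB analysis, which both papers quote.

\medskip\noindent
{\bf Contribution}:
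We prove their regret bound for the same algorithm, for arbitrary preference structures and changes, without the last two layers. The idea is to \emph{summarize a player's noise between two restarts by one number $W$}. Once $W$ rounds have passed, the player can cause instability only while pulling an arm it has rarely pulled. Such rounds are counted by pigeonhole, and $\E W$ is bounded by a geometric series.

The original statement needs one correction. It combines the exploration constant $c=3/2$ with ``1-subGaussian'' rewards. If this means variance proxy $\sigma^2=1$, as is usual, the statement is false: the regret can be $T^{5/8-o(1)}$ with one change. We show that the claimed rate holds if and only if $c\ge 2\sigma^2$.

\section{RELATED WORKS}

We review the closest analyses and the ideas that we borrow.

\paragraph{Time Varying Multi-armed Bandits.}
Sliding windows \citep{gm} and restarts \citep{bgz} are standard ways to forget old data. Our treatment of changes, which gives up each restart interval that contains one, is essentially that of \citet{mmks}.

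\paragraph{Learning in Two-sided Matching Markets.}
\citet{ghosh} studied smoothly varying serial dictatorships. For fixed mean rewards, \citet{cs} obtained logarithmic pessimal regret for $c>4\sigma^2$. The most direct analysis we know for this type of index is that of \citet{uy}. For fixed Bernoulli rewards, they sum a standard UCB bound over all blocking triplets and obtain regret of order $NK\log T/\Delta^2$ with $N$ players and $K$ arms. This dependence on the market size is therefore not new here. \citet{jwwjs} bound the instability of an optimistic matching by the confidence widths of the matched pairs. Our pigeonhole step rests on the same observation.

\paragraph{Analysis of Upper Confidence Bounds.}
The classical argument splits a wrong pull into three cases and sums failure probabilities over rounds \citep{acf,bc}. \citet{kri} streamlines it once a uniform concentration bound is given. We borrow two devices from \citet[Chapters 8 and 9]{ls}: allowing an index to fall slightly below its mean, and measuring the failure of optimism by a random variable. The Gaussian integral used to bound $\E W$ is also standard \citep[Chapter 2]{wai}. What we add is the choice of $W$, which handles all arms, all rounds and both directions of error at once. \citet{sae} showed that too small an exploration constant gives polynomial regret for bounded rewards. Proposition~\ref{prop} adapts this phenomenon to the present model.

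\section{PROBLEM FORMULATION}

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$. Each arm has a fixed, known, strict ranking of the players. In round $t$, player $p_i$ values arm $a_j$ at $\mu_{i,t}(j)$ and prefers larger values.

\subsection{Preliminaries on Matching Markets}

A matching is an injective map $m:[N]\to[K]$.

\begin{definition}[Stable matching]
A pair $(p_i,a_k)$ \emph{blocks} $m$ if $p_i$ prefers $a_k$ to $a_{m(i)}$, and $a_k$ is unmatched or prefers $p_i$ to its partner. A matching that no pair blocks is \emph{stable}.
\end{definition}

Stable matchings exist, and deferred acceptance finds one \citep{gs}.

\begin{definition}[Pessimal partner]
Among the arms that $p_i$ receives in the matchings that are stable for the true preferences of round $t$, let $\underline m_t(i)$ index the one it likes least.
\end{definition}

\subsection{Learning in Time Varying Matching Markets}

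The means $\mu_{i,t}(j)$ are fixed in advance and unknown. In each round $t\in[T]$ the platform selects a matching $m_t$, and $p_i$ observes the reward $\mu_{i,t}(m_t(i))+\xi_{i,t}$. The noise has variance proxy $\sigma^2>0$, that is,
\begin{equation}\label{eq:noise}
\E\big[e^{\lambda\xi_{i,t}}\mid\mathcal F_t\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R,
\end{equation}
where $\mathcal F_t$ is the history up to and including the choice of $m_t$. The pessimal regret and the number of changes are
\[
R^i_T=\E\sum_{t=1}^T\big(\mu_{i,t}(\underline m_t(i))-\mu_{i,t}(m_t(i))\big),
\qquad
L_T=\sum_{t=2}^T\sum_{i,j}\mathbb I[\mu_{i,t}(j)\ne\mu_{i,t-1}(j)].
\]
We keep the assumptions of \citet{mmks} on the means.

\begin{assumption}\label{ass}
For all $i$, $t$ and $j\ne k$: (i) $0\le\mu_{i,t}(j)\le\bar\mu$, and (ii) $|\mu_{i,t}(j)-\mu_{i,t}(k)|\ge\Delta>0$.
\end{assumption}

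\section{ALGORITHM AND RESULTS}

\subsection{Algorithmic Description}

\begin{algo}[Restart Competing Bandits, RCB]
Given an integer $H\ge1$, divide the rounds into consecutive intervals of length $H$, the last possibly shorter. In round $t$, let $s\in\{0,\dots,H-1\}$ be the number of earlier rounds in the current interval.
\begin{enumerate}
\item If $p_i$ pulled $a_j$ in $n$ of these $s$ rounds, with average reward $\hat\mu_{i,t}(j)$, it computes the index
\[
u_{i,t}(j)=\hat\mu_{i,t}(j)+\sqrt{\frac{c\log s}{n}},\qquad\text{or } u_{i,t}(j)=\infty\text{ if }n=0.
\]
\item Each player ranks the arms by decreasing index, breaking ties arbitrarily.
\item The platform selects a matching $m_t$ that is stable for these rankings.
\end{enumerate}
\end{algo}

\citet{mmks} take $c=3/2$ and select the player-optimal stable matching in step 3. Our upper bounds allow any stable selection.

\subsection{Regret Result}

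For $c>2\sigma^2$, put
\[
\gamma=\Big(1-\frac{2\sigma^2}{c}\Big)^{-1/2},\qquad
B(H)=K\Big(1+\frac{16c\,(\gamma+\log H)}{\Delta^2}\Big).
\]

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $c>2\sigma^2$. For every $H$ and every player $p_i$, RCB satisfies
\begin{equation}\label{eq:main}
R^i_T\le\bar\mu\big(L_TH+N\lceil T/H\rceil B(H)\big).
\end{equation}
In particular, if $L_T\ge1$ and $H=\lceil L_T^{-1/2}T^{1/2}\rceil$, then
\[
R^i_T\le 2\bar\mu\big(1+NB(T)\big)\sqrt{L_TT}
=\tO\Big(L_T^{1/2}T^{1/2}\Big(1+\frac1{\Delta^2}\Big)\Big).
\]
\end{theorem}

We make three comments. First, the hidden constant is linear in $NK$, whereas the original statement allows it to be exponential. Second, if $L_T=0$, then $H=T$ in \eqref{eq:main} gives logarithmic regret. Third, the theorem covers the printed constant $c=3/2$ when $\sigma^2<3/4$, and it covers $\sigma^2=1$ when $c>2$. Section~\ref{sec:range} settles all remaining values of $c$.

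\medskip\noindent
\textbf{Proof}:
Say that $p_i$ makes a \emph{mistake} in round $t$ if, for $j=m_t(i)$, some arm $a_k$ has
\begin{equation}\label{eq:mistake}
\mu_{i,t}(k)>\mu_{i,t}(j)\qquad\text{and}\qquad u_{i,t}(k)\le u_{i,t}(j).
\end{equation}
If nobody makes a mistake, then a pair blocking $m_t$ for the true preferences would also block it for the submitted rankings. So $m_t$ is truly stable, and no player has positive regret in that round. Any other round costs a player at most $\bar\mu$. It remains to count mistakes, which the following lemma does one player at a time. Its full proof is in Appendix~\ref{app:main}.

\begin{lemma}\label{lem}
Let Assumption~\ref{ass} hold and let $c>2\sigma^2$. In a restart interval on which its own means are constant, a player makes at most $B(H)$ mistakes in expectation, however the platform assigns arms on the basis of the past.
\end{lemma}

At most $L_T$ intervals contain a change, and together they have at most $L_TH$ rounds. Applying Lemma~\ref{lem} to each player in each other interval gives \eqref{eq:main}. If $1\le L_T\le T$, the stated $H$ is at most $T$, and both $L_TH$ and $\lceil T/H\rceil$ are at most $2\sqrt{L_TT}$. If $L_T>T$, the bound $R^i_T\le\bar\mu T$ suffices. \qed

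\begin{remark}[Relation to earlier proofs]
The proofs of \citet{lmj}, \citet{mmks} and \citet{uy} fix a player, its assigned arm and a better arm, and run the classical UCB analysis on each such triplet. Written out, that analysis needs a three-way case split, a tail inequality, a union bound or peeling over sample sizes, and a sum of failure probabilities over rounds. In Lemma~\ref{lem} the better arm is never enumerated, and the only probabilistic step is a bound on $\E W$. We do not try to recover the smaller constants that covers can give in special markets, which are not part of the theorem.
\end{remark}

\subsection{Range of the Exploration Constant}\label{sec:range}

The next result is not used in Theorem~\ref{thm}. It is proved in Appendix~\ref{app:range}.

\begin{proposition}\label{prop}
Let $\rho=c/(2\sigma^2)\in(0,1]$, $L_T\ge1$ and $H=\lceil L_T^{-1/2}T^{1/2}\rceil$.
\begin{itemize}
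\item[(i)] Under Assumption~\ref{ass}, RCB has $R^i_T=\tO\big(L_T^{\rho/2}T^{1-\rho/2}(1+1/\Delta^2)\big)$.
\item[(ii)] If $\rho<1$, there are instances with Gaussian noise of variance $\sigma^2$, $N=1$, $K=2$, $L_T=1$, $\Delta=\sigma$ and $\bar\mu=4\sigma$ on which $R^1_T\ge T^{1-\rho/2-o(1)}$ as $T\to\infty$ through the squares.
\end{itemize}
\end{proposition}

Thus the rate of Theorem~\ref{thm} holds exactly when $c\ge2\sigma^2$. For $c=3/2$ and $\sigma^2=1$, the correct exponent of $T$ is $5/8$.

The printed constant does fall under Theorem~\ref{thm} for rewards in $[0,1]$, where Hoeffding's lemma gives $\sigma^2=1/4$. It also does if ``1-subGaussian'' is read in the Orlicz sense $\E e^{\xi^2}\le2$, since a centered variable with this property has variance proxy at most $\log2<3/4$ \citep[Theorem 1.1]{lz}.

\section{EXTENSION TO ASYNCHRONOUS RESTARTS}

\citet{mmks} note that their technique needs all players to restart together. Lemma~\ref{lem} concerns a single player, so we can drop this requirement. Let $L_T^q$ be the number of changes in the means of $p_q$, so that $L_T=\sum_qL_T^q$.

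\begin{corollary}
Let Assumption~\ref{ass} hold and let $c>2\sigma^2$. If each $p_q$ restarts with its own period $H_q$, then every player $p_i$ has
\[
R^i_T\le\bar\mu\sum_{q=1}^N\big(L^q_TH_q+\lceil T/H_q\rceil B(H_q)\big).
\]
\end{corollary}

\begin{proof}
Player $p_q$ makes at most $L_T^qH_q$ mistakes in those of its intervals where its means change. Lemma~\ref{lem} applies to its other intervals. As before, $R_T^i$ is at most $\bar\mu$ times the expected total number of mistakes.
\end{proof}

Each player can therefore choose $H_q=\lceil(T/L_T^q)^{1/2}\rceil$, or $H_q=T$ if $L_T^q=0$. This retains the rate of Theorem~\ref{thm}, and each player needs to know only its own number of changes.

\section{CONCLUSIONS AND FUTURE WORK}

The regret bound for RCB follows from two facts. An unstable round requires a mistake by some player, and a player's mistakes between restarts number at most $W$ plus a pigeonhole count. The same count gives the exact range of the exploration constant and permits asynchronous restarts. We have not treated an unknown number of changes. The reduction to individual mistakes suggests trying to tune each player's period separately in that case.

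\appendix

\section{PROOF OF MAIN RESULTS}\label{app:main}

Only Lemma~\ref{lem} is needed to complete Theorem~\ref{thm}. Fix the player and the interval, and drop them from the notation. Number the rounds of the interval $s=0,1,\dots$, and put $\kappa=16c/\Delta^2$. Let $Z_{j,n}$ be the total noise in the first $n$ pulls of $a_j$ in the interval, or in all its pulls if there are fewer than $n$. Define
\[
W=\max_{j\in[K],\,n\in[H]}\ \exp\Big(\frac{Z_{j,n}^2}{cn}-\frac n\kappa\Big).
\]

\begin{restated}[Restatement of Lemma~\ref{lem}]
Let Assumption~\ref{ass} hold and let $c>2\sigma^2$. If the player's means are constant on the interval, its number $M$ of mistakes there satisfies $\E M\le K(1+\kappa\log H)+K\gamma\kappa$.
\end{restated}

\begin{proof}
\emph{Counting.} In round $s$, an arm $a_j$ with $n\ge1$ earlier pulls has index $u(j)=\mu(j)+Z_{j,n}/n+\sqrt{c\log s/n}$. If $s\ge W$, the definition of $W$ gives, for all $j$ and $n$,
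\[
\frac{|Z_{j,n}|}{n}\le\sqrt{\frac{c\log s}{n}+\frac{\Delta^2}{16}}\le\sqrt{\frac{c\log s}{n}}+\frac\Delta4 .
\]
So in such a round every arm, pulled or not, has $u(k)\ge\mu(k)-\Delta/4$. If the player makes a mistake \eqref{eq:mistake} in this round, and its assigned arm $a_j$ has $n\ge1$ earlier pulls, then
\[
\mu(j)+\frac{3\Delta}4\le\mu(k)-\frac\Delta4\le u(k)\le u(j)\le\mu(j)+\frac\Delta4+2\sqrt{\frac{c\log H}{n}},
\]
and hence $n\le\kappa\log H$. Round $s=0$ has $n=0$. Thus every mistake occurs either in a round with $1\le s<W$, or on an arm with at most $\kappa\log H$ earlier pulls. Each arm is pulled at most $1+\kappa\log H$ times in the latter way, so
\begin{equation}\label{eq:path}
M\le K(1+\kappa\log H)+\#\{s\in[H-1]:s<W\}\le K(1+\kappa\log H)+W.
\end{equation}

\emph{Expectation.} Write $Z_{j,n}=\sum_sI_s\xi_s$, where $I_s$ indicates that round $s$ is one of the first $n$ pulls of $a_j$. Each $I_s$ is known before $\xi_s$ is drawn, so successive conditioning in \eqref{eq:noise} gives $\E\exp\big(\sum_sI_s(\lambda\xi_s-\lambda^2\sigma^2/2)\big)\le1$. Since $\sum_sI_s\le n$,
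\begin{equation}\label{eq:mgf}
\E e^{\lambda Z_{j,n}}\le e^{n\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.
\end{equation}
Let $G$ be an independent standard normal variable. Using $e^{x^2/2}=\E e^{xG}$, and then \eqref{eq:mgf} conditionally on $G$,
\[
\E e^{Z_{j,n}^2/(cn)}=\E e^{\sqrt{2/(cn)}\,GZ_{j,n}}\le\E e^{\sigma^2G^2/c}=\gamma .
\]
Bounding the maximum in $W$ by the sum gives $\E W\le K\gamma\sum_{n\ge1}e^{-n/\kappa}\le K\gamma\kappa$.
\end{proof}

\section{PROOF OF PROPOSITION~\ref{prop}}\label{app:range}

\begin{proof}[Proof of (i)]
The count \eqref{eq:path} holds for every $c>0$. By \eqref{eq:mgf} and Chernoff's bound, $\PP(Z_{j,n}^2>x)\le2e^{-x/(2n\sigma^2)}$ for $x\ge0$. Taking $x=cn(\log s+n/\kappa)$ and summing over $j$ and $n$ gives $\PP(W>s)\le2K\kappa\rho^{-1}s^{-\rho}$ for $s\ge1$. Also,
\[
\sum_{s=1}^{H-1}s^{-\rho}\le H^{1-\rho}\sum_{s=1}^{H-1}\frac1s\le2H^{1-\rho}\log H.
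\]
By the first inequality in \eqref{eq:path}, Lemma~\ref{lem} and hence \eqref{eq:main} hold with $\gamma$ replaced by $4\rho^{-1}H^{1-\rho}\log H$. Substituting $H$ proves the claim for $L_T\le T$. For $L_T>T$, use $R_T^i\le\bar\mu T$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $T=H^2$ with $H\ge2$, and let the noise be independent Gaussian with variance $\sigma^2$. Give $a_1$ and $a_2$ the means $3\sigma$ and $2\sigma$, and raise the first to $4\sigma$ in round $T$. Then $L_T=1$ and the prescribed period is $H$. The only player always receives its top-ranked arm, and its pessimal partner is $a_1$. So a pull of $a_1$ costs nothing and a pull of $a_2$ costs at least $\sigma$.

Fix one of the first $H-1$ intervals, and draw the reward sequence of each arm in advance. The first reward of $a_1$ is below $-\sqrt{c\log H}$ with probability
\[
\PP\big(G>3+\sqrt{2\rho\log H}\big)=H^{-\rho-o(1)},
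\]
where $G$ is standard normal. Independently, all running averages of $a_2$ are nonnegative with probability at least $1-\sum_{n\ge1}e^{-2n}>1/2$. On both events, the index of $a_1$ stays negative after its first pull, while that of $a_2$ is never negative. Then $a_2$ is pulled at least $H-1$ times. Summing over these intervals,
\[
R^1_T\ge\frac\sigma2(H-1)^2H^{-\rho-o(1)}=T^{1-\rho/2-o(1)}.\qedhere
\]
\end{proof}

\end{document}
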